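\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Maximum Likelihood Error Bounds for Spatio-temporal\\ Point Processes Using Likelihood Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatio-temporal categorical point processes describe how events, such as solar ramping events, spread among locations. Zhang, Xu, Sun, Qiu and Xie bounded the $\ell_p$ error of the maximum likelihood estimate in this model by combining martingale concentration with a monotone variational inequality. We prove their bound, with the same constant, in under a page and with neither tool. If the estimate is far from the truth, then one of $2\kappa$ fixed parameter vectors, where $\kappa$ is the dimension, explains the data much better than the truth does. This is rare because every likelihood sums to one. We also treat the identifiable multi-state model, where the curvature step of the earlier proof fails. A second likelihood ratio gives the bound there and improves its dependence on the probability floor $\rho$ from $1/\rho$ to $\sqrt{\ln(1/\rho)}$.
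\end{abstract}

\noindent\textit{Keywords:} spatio-temporal point process, maximum likelihood, likelihood ratio, finite-sample guarantee.

\section{Introduction}\label{sec:intro}

A ramping event is an abrupt change in solar radiation, and an event at one sensor changes the chance of later events at others. \citet{zhang2021} describe this dependence with the point process of \citet{juditsky2020}, in which event probabilities are linear in the recent history. The fitted coefficients are read as influences between locations, so it matters how accurate they are. The main theorem of \citet{zhang2021}, their Theorem 3.2, gives a data-driven bound on the error of the maximum likelihood (ML) estimate.

Their proof has three parts: (i) the gradient of the log-likelihood is computed and recognized as a sum of martingale differences; (ii) a tail bound for it is derived from conditional moment generating functions, induction and Chernoff's method; (iii) the estimate is treated as the solution of a variational inequality, whose strong monotonicity is asserted without proof.

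This paper makes two contributions. First, we give a short and complete proof of the theorem. We show, for each data set separately, that a large error forces a large likelihood ratio between a fixed neighbor of the true parameter and the true parameter. The only probabilistic fact then needed is that a probability mass function sums to one. This replaces (i) and (ii), while (iii) becomes an identity between fractions. Second, we extend the theorem to the identifiable model with several ramping states. The inequality asserted in (iii) is false in that model, and we know of no earlier proof there. The extension takes a longer argument, which yields a stronger bound.

After a toy example and a review of related work, Section \ref{sec:model} sets up the model and the estimate. Section \ref{sec:theory} states the guarantees, and Section \ref{sec:conclusion} closes with open questions. Appendix \ref{app:single} gives the short proof and Appendix \ref{app:multi} the multi-state extension. Neither relies on a cited result.

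\subsection{Motivation with a toy example}

Consider one sensor with no memory, at which an event occurs each day with probability $1/2$. Suppose that events are recorded on at least a fraction $(1+\tau)/2$ of $N$ days, where $\tau>0$. A rival model with event probability $(1+\tanh\tau)/2$ makes such a record more likely by a factor of at least
\[
e^{N\tau^2}/\cosh^N\tau\;\ge\; e^{N\tau^2/2}.
\]
The rival has total probability one, so these records have true probability at most $e^{-N\tau^2/2}$. This last step does not use independence across days. For the full process we use two rivals per parameter, one that raises it and one that lowers it.

\subsection{Related work}

The closest works are \citet{juditsky2020} and \citet{zhang2021}. The former introduces the model, the constraints and the condition numbers $\theta_p$, and proves the analogous bound for least squares. From these papers we keep the use of first-order optimality and the final passage from a quadratic form to an $\ell_p$ norm. Martingale bounds on the gradient are also the tool used in related network models \citep{pouget2015,vojnovic2022}.

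The chord inequality for the exponential in Appendix \ref{app:single} is the one underlying the bounds of \citet{hoeffding1963} and \citet{azuma1967}. Using it path by path, to compare an exponential with a product of linear factors, is familiar from game-theoretic probability \citep{vovk2007}. Our simplification comes from noticing that here this product is a likelihood ratio within the model itself. Thus the same scalar estimate drives both the earlier proof and ours, but no martingale has to be constructed or analyzed.

Appendix \ref{app:multi} combines three known ideas. Comparing an ML estimate with its midpoint with the truth is standard for convex models \citep{vandegeer1996,patilea2001}. Averaging likelihood ratios over a prior is the method of mixtures \citep{robbins1970}; see \citet{kirschner2025} for a recent account. Normalizing a ratio by its mean to extract a distance is the device of \citet{barron1991} and \citet{tzhang2006}, and weights that decay exponentially in the $\ell_1$ norm appear in that setting in \citet{chatterjee2014}.

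\section{Model}\label{sec:model}

We observe states $\omega_{tk}\in\{0,1,\ldots,M\}$ at times $1\le t\le N$ and locations $1\le k\le K$, with $0$ meaning no event. Write $\omega$ for the whole record. The memory depth is $d\ge1$, and we condition throughout on the initial states at times $1-d,\ldots,0$.

Put $n=1+dKM$. The history vector $x_t\in\{0,1\}^n$ consists of a constant $1$ followed by the indicators $\mathbf 1\{\omega_{(t-s)\ell}=q\}$ for $1\le s\le d$, $1\le\ell\le K$ and $1\le q\le M$. A parameter $\gamma\in\R^\kappa$, where $\kappa=KMn$, has one block $\gamma_{kq}\in\R^n$ for each location $k$ and each state $q\ge1$. The first entry of a block is a \textit{birthrate} and the others are \textit{interactions}. Given the past, the locations are independent, and $\omega_{tk}$ equals $q$ with probability
\begin{equation}\label{eq:model}
\pi^\gamma_{tk}(q)=\ip{\gamma_{kq}}{x_t}\quad(1\le q\le M),\qquad
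\pi^\gamma_{tk}(0)=1-\sum_{q=1}^M\ip{\gamma_{kq}}{x_t}.
\end{equation}

For $\rho\ge0$, let $B_\rho$ be the set of $\gamma$ for which all $M+1$ numbers in \eqref{eq:model} are at least $\rho$, at every location and for every possible history. This is the $\rho$-strengthened constraint set of the earlier papers. It is convex and compact, and it is empty unless $\rho\le1/(M+1)$.

\subsection{Model estimation}

For every $\gamma\in B_0$, the likelihood
\[
P_\gamma(\omega)=\prod_{t=1}^N\prod_{k=1}^K\pi^\gamma_{tk}(\omega_{tk})
\]
is a probability mass function on the finite set of records. The data follow $P_\beta$, where $\beta\in B_\rho$ and $\rho>0$. The ML estimate $\hat\beta=\hat\beta(\omega)$ is any maximizer of $P_\gamma(\omega)$ over $\gamma\in B_\rho$. We write
\[
\Delta=\hat\beta-\beta,\qquad a_{tk}=\pi^{\beta}_{tk}(\omega_{tk}),\qquad b_{tk}=\pi^{\hat\beta}_{tk}(\omega_{tk}).
\]
Thus $a_{tk}$ and $b_{tk}$ are the true and fitted probabilities of the observed state. Both lie in $[\rho,1-\rho]$.

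\section{Theory}\label{sec:theory}

Let $\eta_t^\top=I_{KM}\otimes x_t^\top$. Define the design matrix and its condition numbers by
\[
A=\frac1N\sum_{t=1}^N\eta_t\eta_t^\top,\qquad
\theta_p[A]=\max\{\theta\ge0:\ g^\top Ag\ge\theta\|g\|_p^2\ \text{ for all } g\in\R^\kappa\}.
\]
When $A$ is singular, the bounds below are read as $+\infty$. We first state the guarantee of \citet{zhang2021}.

\begin{theorem}[$\ell_p$ error of the ML estimate]\label{thm:main}
Let $\rho>0$, $\beta\in B_\rho$ and $\epsilon\in(0,1)$. With probability at least $1-\epsilon$, simultaneously for all $p\in[1,\infty]$,
\[
\|\hat\beta-\beta\|_p\le\frac{(1-\rho)^2}{\rho}\sqrt{\frac{2\ln(2\kappa/\epsilon)}{N}}\Big/\sqrt{\theta_p[A]\,\theta_1[A]}.
\]
\end{theorem}

Appendix \ref{app:single} proves this for $M=1$, which is the setting of the design matrix in \citet{zhang2021}; see Remark \ref{rem:scope}. For $M\ge2$ it follows from the next bound, as shown in Appendix \ref{app:multi}.

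\begin{theorem}[Logarithmic dependence on $\rho$]\label{thm:log}
In the setting of Theorem \ref{thm:main}, suppose $\kappa\ge3$, which excludes only $M=K=d=1$. With probability at least $1-\epsilon$, simultaneously for all $p\in[1,\infty]$,
\[
\|\hat\beta-\beta\|_p\le\sqrt{\frac{2\ln\big(4\kappa/(\rho\epsilon)\big)}{N}}\Big/\sqrt{\theta_p[A]\,\theta_1[A]}.
\]
\end{theorem}

\begin{remark}[Relation to the original statement]\label{rem:scope}
\citet{zhang2021} build $A$ from the matrix $[I_K,\ I_K\otimes\mathrm{vec}(\omega^{t-1}_{t-d})^\top]$, which has $K+dK^2$ columns, and they take $\kappa=K+dK^2$ in their numerical study. Up to the order of coordinates, this is our case $M=1$. Their description of the model also gives an interaction coefficient to the past state $0$, for a total of $KM+K^2dM(M+1)$ parameters. If these coefficients are kept, the $M+1$ indicators at each lag and location add up to the constant regressor. Then $A$ is always singular and there is nothing to prove. In \eqref{eq:model} they have been absorbed into the other parameters, which leaves the family of processes unchanged and makes the bound meaningful for every $M$. Our $\kappa$ is the smaller count, so the bound also holds with the larger one inside the logarithm.
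\end{remark}

\begin{remark}[Why several states need another argument]\label{rem:counter}
Write $L(\gamma)=-N^{-1}\ln P_\gamma(\omega)$. The earlier proof uses
\begin{equation}\label{eq:monotone}
\ip{\nabla L(\hat\beta)-\nabla L(\beta)}{\Delta}\ge(1-\rho)^{-2}\Delta^\top A\Delta .
\end{equation}
This is true for $M=1$. For $M=2$ it can fail with any positive constant.

Take $K=2$, $d=1$, $N=9$ and $\rho<1/3$. Let location 1 show the states $0,0,1,1,2,2,0,2,1,0$ at times $0,\ldots,9$, and set $\omega_{(t-1)2}\equiv\omega_{t1}-\omega_{(t-1)1}\pmod 3$. Each of the nine possible histories occurs once, so $A\succ0$. Also $\sum_{t:\,\omega_{t1}=q}x_t=(3,1,1,1,1)$ for each $q=0,1,2$. Hence the parameter that gives every state probability $1/3$ is a stationary point of the concave log-likelihood of location 1, and so an interior maximizer. That location has ten parameters and nine observations, so some nonzero direction changes none of its observed probabilities. Take $\beta$ and $\hat\beta$ to be two maximizers that differ in this direction. The record has positive probability under $P_\beta$, the left side of \eqref{eq:monotone} is zero, and the right side is positive.
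\end{remark}

\section{Conclusion and future works}\label{sec:conclusion}

The ML guarantee for the spatio-temporal point process follows from comparing the true likelihood with $2\kappa$ fixed rivals. A continuous family of rivals covers any number of states. Both arguments use the optimality of $\hat\beta$ only along the segment joining it to $\beta$. They therefore remain valid under additional convex constraints that $\beta$ satisfies, such as the absence of interaction between distant sensors.

We leave two questions open. One is whether $\rho$ can be removed from Theorem \ref{thm:log} altogether. The other is whether similarly short arguments apply to nonlinear link functions.

\clearpage
\appendix

\section{Proof}\label{app:single}

Let $M=1$, and put $c=(1-\rho)^2/\rho$ and $\tau=\sqrt{2\ln(2\kappa/\epsilon)/N}$. The \textit{rivals} are the $2\kappa$ vectors $\beta+\rho\tanh(\tau)\,h$, where $h$ runs over the signed coordinate vectors of $\R^\kappa$. They do not depend on the data. Each changes every probability in \eqref{eq:model} by less than $\rho$, so each lies in $B_0$.

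\begin{lemma}\label{lem:rival}
If a record $\omega$ has $\Delta^\top A\Delta>c\tau\|\Delta\|_1$, then $P_\gamma(\omega)\ge(2\kappa/\epsilon)P_\beta(\omega)$ for some rival $\gamma$.
\end{lemma}

\begin{proof}
Let $s_t\in[-1,1]^\kappa$ have blocks $s_{tk}=\rho(2\omega_{tk}-1)x_t/a_{tk}$. By \eqref{eq:model}, for any $u\in\R^\kappa$ with blocks $u_k$,
\begin{equation}\label{eq:ratio}
\pi^{\beta+u}_{tk}(\omega_{tk})/a_{tk}=1+\ip{s_{tk}}{u_k}/\rho .
\end{equation}
The derivative of the log-likelihood at $\hat\beta$ along the segment toward $\beta$ is $\sum_{t,k}(a_{tk}-b_{tk})/b_{tk}$. It is at most zero because $\hat\beta$ is a maximizer. Since $b_{tk}-a_{tk}=\pm\ip{\Delta_k}{x_t}$,
\[
\frac{N\Delta^\top A\Delta}{(1-\rho)^2}
\le\sum_{t,k}\frac{(b_{tk}-a_{tk})^2}{a_{tk}b_{tk}}
=\sum_{t,k}\frac{b_{tk}-a_{tk}}{a_{tk}}+\sum_{t,k}\frac{a_{tk}-b_{tk}}{b_{tk}}
\le\frac1\rho\sum_t\ip{s_t}{\Delta}.
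\]
The hypothesis now gives $\sum_t\ip{s_t}{\Delta}>N\tau\|\Delta\|_1$, so $\sum_t\ip{s_t}{h}>N\tau$ for some signed coordinate vector $h$. Let $\gamma$ be the corresponding rival. It differs from $\beta$ at only one location.

For $|y|\le1$, convexity gives $e^{\tau y}\le\cosh\tau+y\sinh\tau\le e^{\tau^2/2}(1+y\tanh\tau)$. Hence, by \eqref{eq:ratio},
\[
\frac{P_\gamma(\omega)}{P_\beta(\omega)}
=\prod_t\big(1+\ip{s_t}{h}\tanh\tau\big)
\ge\exp\Big(\tau\sum_t\ip{s_t}{h}-\frac{N\tau^2}2\Big)
\ge e^{N\tau^2/2}=\frac{2\kappa}{\epsilon}.\qedhere
\]
\end{proof}

\begin{proof}[Proof for Theorem \ref{thm:main} when $M=1$]
The records in Lemma \ref{lem:rival} have total probability at most
\[
\frac{\epsilon}{2\kappa}\sum_{\text{rivals }\gamma}\ \sum_\omega P_\gamma(\omega)=\epsilon .
\]
Every other record satisfies, for all $p$,
\[
\sqrt{\theta_p[A]\theta_1[A]}\;\|\Delta\|_p\|\Delta\|_1\le\Delta^\top A\Delta\le c\tau\|\Delta\|_1 .
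\]
If $\Delta=0$ the bound is trivial, and otherwise we divide by $\|\Delta\|_1$.
\end{proof}

\section{Extension: multi-state processes}\label{app:multi}

Let $M$ be arbitrary and $\kappa\ge3$. Put $\lambda=\sqrt N/2$ and $Q(u)=Nu^\top Au$. On $U=\{u:\beta+u\in B_0\}$ define a weighted likelihood ratio and its integral against a Laplace density:
\[
W(u)=e^{Q(u)/2}\,\frac{P_{\beta+u}(\omega)}{P_{\beta+u/2}(\omega)},\qquad
Z=\int_U W(u)\,(\lambda/2)^\kappa e^{-\lambda\|u\|_1}\,du .
\]
We show that $Z$ is small on average, and that it is large whenever the error is large.

\begin{lemma}\label{lem:mean}
$\mathbb E Z\le1$.
\end{lemma}

\begin{proof}
It suffices to show $\sum_\omega P_\beta(\omega)W(u)\le1$ for each fixed $u\in U$. Given $t$, $k$ and the past, write $z_q=\pi^\beta_{tk}(q)$, $z'_q=\pi^{\beta+u}_{tk}(q)$ and $\delta_q=z'_q-z_q$ for $0\le q\le M$. Then $P_\beta(\omega)W(u)$ is the product over $t,k$ of the factors
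\begin{equation}\label{eq:factor}
\exp\Big(\frac12\sum_{j=1}^M\delta_j^2\Big)\,\frac{2z_qz'_q}{z_q+z'_q},\qquad q=\omega_{tk}.
\end{equation}
Since $\sum_q\delta_q=0$, we have $\|\delta\|_\infty\le\|\delta\|_1/2$ and so $\|\delta\|_2^2\le\|\delta\|_1^2/2$. Together with the Cauchy--Schwarz inequality, this gives
\[
\sum_{q=0}^M\frac{2z_qz'_q}{z_q+z'_q}
=1-\frac12\sum_{q=0}^M\frac{\delta_q^2}{z_q+z'_q}
\le1-\frac{\|\delta\|_1^2}{4}\le e^{-\|\delta\|_2^2/2}.
\]
So each factor \eqref{eq:factor} sums to at most one over $\omega_{tk}$. Sum out the states from time $N$ back to time $1$.
\end{proof}

\begin{lemma}\label{lem:lower}
For every record, $Z\ge\big(\rho/(2\kappa)\big)^\kappa\exp\big(Q(\Delta)/2-\lambda\|\Delta\|_1\big)$.
\end{lemma}

\begin{proof}
The midpoint $\beta+\Delta/2$ lies in $B_\rho$, so optimality of $\hat\beta$ gives $W(\Delta)\ge e^{Q(\Delta)/2}$.

Let $r=\rho/\sqrt N$, and consider $v$ with $y:=\|v\|_1/r<1$. Adding $\pm v$ to $\hat\beta$ changes each probability at location $k$ by at most $\sum_q\|v_{kq}\|_1<\rho$, so $\Delta\pm v\in U$. If $\pm w_{tk}$ denotes the change in $b_{tk}$, then $\sum_kw_{tk}^2\le\|v\|_1^2$. Therefore
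\[
\frac{W(\Delta+v)\,W(\Delta-v)}{W(\Delta)^2}
=e^{Q(v)}\prod_{t,k}\frac{1-w_{tk}^2/b_{tk}^2}{1-w_{tk}^2/(a_{tk}+b_{tk})^2}
\ge1-\sum_{t,k}\frac{w_{tk}^2}{\rho^2}\ge1-y^2 .
\]
By the AM--GM inequality, the average of $W(\Delta+v)$ and $W(\Delta-v)$ is at least $W(\Delta)\sqrt{1-y^2}$.

Because $\lambda r=\rho/2\le1$, we have $e^{-\lambda\|\Delta\pm v\|_1}\ge e^{-\lambda\|\Delta\|_1}e^{-y}$. Also $e^{-y}\sqrt{1-y^2}\ge1-y$, since $(1+y)/(1-y)\ge e^{2y}$. Restricting the integral $Z$ to these points $\Delta+v$ and pairing $v$ with $-v$, we obtain
\[
Z\ge e^{Q(\Delta)/2-\lambda\|\Delta\|_1}\Big(\frac\lambda2\Big)^\kappa\int_{\|v\|_1<r}\Big(1-\frac{\|v\|_1}{r}\Big)dv
=e^{Q(\Delta)/2-\lambda\|\Delta\|_1}\,\frac{(\rho/2)^\kappa}{(\kappa+1)!}.
\]
Here the integral is the volume of a cone of height one over an $\ell_1$ ball of volume $(2r)^\kappa/\kappa!$. Finally, $(\kappa+1)!=2\cdot3\cdots(\kappa+1)\le((\kappa+3)/2)^\kappa\le\kappa^\kappa$ for $\kappa\ge3$.
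\end{proof}

\begin{proof}[Proof for Theorem \ref{thm:log}]
Write $\theta_p=\theta_p[A]$. We first check that $\theta_1\le1/(2\kappa)$ for every record. Let $g\in\R^\kappa$ have independent uniform signs in its $m=KM(n-1)\ge\kappa/2$ interaction entries. In each block, let the birthrate entry be $-1/2$ times the sum of that block's signs. Each $\ip{g_{kq}}{x_t}$ is then a sum of $n-1$ independent symmetric terms $\pm1/2$, so $g^\top Ag$ has mean $m/4$. As $\|g\|_1\ge m$, it follows that $\theta_1\le1/(4m)\le1/(2\kappa)$.

By Lemma \ref{lem:mean} and Markov's inequality, $Z\le1/\epsilon$ with probability at least $1-\epsilon$. Consider a record with $Z\le1/\epsilon$ and $A\succ0$. Lemma \ref{lem:lower} gives
\[
\frac{Q(\Delta)}2\le\lambda\|\Delta\|_1+\kappa\ln\frac{2\kappa}{\rho\epsilon},
\qquad\text{while}\qquad
\lambda\|\Delta\|_1\le\frac12\sqrt{\frac{Q(\Delta)}{\theta_1}}\le\frac{Q(\Delta)}4+\frac1{4\theta_1}.
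\]
Hence, for all $p$,
\[
N\theta_p\theta_1\|\Delta\|_p^2\le\theta_1Q(\Delta)
\le1+4\kappa\theta_1\ln\frac{2\kappa}{\rho\epsilon}
\le1+2\ln\frac{2\kappa}{\rho\epsilon}
\le2\ln\frac{4\kappa}{\rho\epsilon}.\qedhere
\]
\end{proof}

\begin{proof}[Proof for Theorem \ref{thm:main} when $M\ge2$]
Now $\kappa\ge6$ and $\rho\le1/3$, so $c=(1-\rho)^2/\rho\ge4/(9\rho)\ge4/3$. Therefore
\[
\ln(2/\rho)\le\ln(9c/2)\le(c^2-1)\ln12\le(c^2-1)\ln(2\kappa/\epsilon).
\]
The middle inequality holds at $c=4/3$ because $6^9\le12^7$, and beyond that point its right side has the larger derivative. Adding $\ln(2\kappa/\epsilon)$ gives $\ln(4\kappa/(\rho\epsilon))\le c^2\ln(2\kappa/\epsilon)$, so Theorem \ref{thm:log} implies the claim.
\end{proof}

\end{document}
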